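# BOUNDED PERCEPTION: A SHORT PROOF THAT HILL-CLIMBING IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT:

An individual learns a Boolean conjunction from a fixed number of positive examples and can inspect just one attribute of each. Schlag [1991] proved that, under independent priors, the optimal ways of choosing attributes are exactly the hill-climbing procedures and their reorderings.

This paper gives a simpler, self-contained proof of the whole characterization, including ties and early stopping. One identity expresses the value of every procedure as a weighted sum of products, with weights that do not depend on the procedure. Hill-climbing maximizes each product separately, because it picks the largest factors.

## 1. INTRODUCTION:

An investor who wants to recognize a favorable market may study past occasions on which the market was favorable. If he can check only one indicator on each occasion, he has to ration his attention. The simplest rule is to check whichever indicator would help most if no further checks were to follow. The main theorem of Schlag [1991, theorem 4] says that with independent attributes this rule is optimal, and that every optimal procedure agrees with a version of it up to the order of the observations.

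Schlag's proof, the only earlier one we know of, is a backward induction that replaces subtrees and switches rounds in several cases. The proof given here needs neither backward induction nor switching.

The idea is the following. Write down in advance, in a table with one row per attribute, the answers that successive inspections would produce. Label each cell with the factor by which that inspection raises the expected payoff. The labels never increase along a row, so hill-climbing collects the largest labels in the table. With suitable weights on the tables, the value of any procedure is the weighted sum of the products of the labels it collects. Hence hill-climbing is optimal, and any other optimal procedure must also collect the largest labels in every table.

Sections 2 and 3 recall the problem. Sections 4 and 5 contain the proof, which relies on no outside result. The origins of its ingredients are discussed in section 6.

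## 2. THE MODEL:

There are $r$ binary attributes, and an item is an element of $\{0,1\}^r$. A concept $J\in\{0,1,*\}^r$ stands for the set of items that agree with $J$ wherever $J(i)\neq *$. The priors are given by a random item $X$ and an independent random concept $Q$. As in Schlag's theorem, both have full support and are independent over attributes. We write

$$p_i(y):=P(X(i)=y)>0,\qquad q_i(z):=P(Q(i)=z)>0 .$$

Nature draws $Q$ once. Learning then lasts at most $n$ rounds, where $n\ge r$. In each round the individual either stops for good or specifies an attribute. He sees its value in a fresh item, drawn from the distribution of $X$ conditional on lying in the concept.

A *history* $h$ is a sequence of pairs (attribute, value), and $|h|$ is its length. Let $h^i$ be the word formed by the values seen for attribute $i$. A word is *mixed* if it contains both 0 and 1, and attribute $i$ is *contradicted* in $h$ if $h^i$ is mixed.

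A *tree* $T$ prescribes, after each history of length less than $n$ that it can produce, which attribute to specify or whether to stop. Its *paths* are the histories with which it can end.

The *counts* of a history record how often each pair (attribute, value) occurs in it. The *profile* $\mathrm{pro}(T)$ records, for each vector of counts, how many paths of $T$ have those counts. Trees with the same profile are *reorderings* of each other.

## 3. OPTIMAL DECISIONS:

After learning, the individual acts only on items that are certain to lie in the concept. These form the intersection $A(h)$ of all concepts consistent with $h$. Thus $A(h)$ consists of the items whose $i$-th value occurs in $h^i$ for every $i$. Let $P(h\mid J)$ be the probability, under concept $J$, that the specifications in $h$ receive the answers in $h$. The *values* of a history and of a tree are

$$EV(h):=P(X\in A(h))\sum_J P(Q=J)\,P(h\mid J),\qquad EV(T):=\sum_{h\text{ path of }T}EV(h).$$

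So $EV(T)$ is the probability of being able to act on a new item.

A tree is *non-wasteful* if it stops at each of its histories $h$ from which no continuation in the remaining rounds has total value above $EV(h)$. It is *globally optimal* if it maximizes $EV$ and is non-wasteful. This is the definition in section 5 of Schlag [1991]. Cutting off useless continuations loses no value, so it does not matter whether the maximum is taken over all trees or over the non-wasteful ones.

## 4. LOCALLY OPTIMAL TREES:

Let $EV(h\cup a_i):=EV(h,(i,0))+EV(h,(i,1))$ be the value of specifying $i$ once after $h$. A tree is *locally optimal* if it behaves as follows. In the first $r$ rounds it specifies each attribute once. Later it specifies an attribute that maximizes $EV(h\cup a_i)$ if this maximum exceeds $EV(h)$, and otherwise it stops. Ties may be broken in any way.

We first describe these trees by an index. Given the concept $J$, an observation of attribute $i$ has distribution $p_i$ if $J(i)=*$, and equals $J(i)$ otherwise. By independence, both $P(X\in A(h))$ and the sum over $J$ factor over the attributes. Writing $y^t$ for the word of $t\geq1$ letters $y$, we get

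$$EV(h)=\prod_{i=1}^r w_i(h^i),\qquad
w_i(u):=\begin{cases}
0 & \text{if } u=\varnothing,\\
p_i(y)\,[\,q_i(y)+q_i(*)\,p_i(y)^t\,] & \text{if } u=y^t,\\
q_i(*)\prod_m p_i(u_m) & \text{if } u \text{ is mixed.}
\end{cases}\tag{1}$$

Define the *index* of a word by

$$\lambda_i(u):=\frac{w_i(u0)+w_i(u1)}{w_i(u)}\quad\text{for } u\ne\varnothing,\qquad \lambda_i(\varnothing):=\infty .$$

**LEMMA 1:**

(a) The index is 1 for mixed words and exceeds 1 for all others. It never increases when a letter is appended.

(b) A tree is locally optimal if and only if, after each of its histories $h$ with $|h|<n$, it stops if all attributes are contradicted and otherwise specifies an attribute with the largest index $\lambda_i(h^i)$.

**PROOF:**

If $u$ is mixed then $w_i(u0)+w_i(u1)=w_i(u)$. If $u=y^t$ and $p:=p_i(y)$, then (1) gives $w_i(u0)+w_i(u1)-w_i(u)=q_i(*)\,p^t(1-p)^2$, so

$$\lambda_i(y^t)=1+\frac{(1-p)^2}{p\,[\,1+p^{-t}\,q_i(y)/q_i(*)\,]}\,.\tag{2}$$

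This exceeds 1 and decreases in $t$, which proves (a).

The attributes not yet specified are those with index $\infty$. Once none is left, $EV(h)>0$ and $EV(h\cup a_i)=\lambda_i(h^i)\,EV(h)$ by (1). Together with (a) this proves (b).

\*\*\*\*

## 5. GLOBALLY OPTIMAL TREES:

A *table* $\tau$ is an $r\times n$ array of zeros and ones, with rows $\tau_1,\dots,\tau_r$. To run a tree $T$ on $\tau$, answer its $m$-th specification of attribute $i$ with the $m$-th entry of row $i$. Let $D(T,\tau)$ be the set of cells it reads.

A table *fits* a history $h$ if each row $\tau_i$ begins with $h^i$. The cells holding these beginnings are the *cells of $h$*. Exactly $2^{rn-|h|}$ tables fit $h$. A tree passes through one of its histories exactly on the tables that fit that history.

The *label* of a cell in row $i$ is $\lambda_i(u)$, where $u$ is the word strictly to its left. So the infinite labels are those in the first column. The *score* $s_\tau(D)$ of a set $D$ of cells is the product of its finite labels if $D$ contains the whole first column, and is 0 otherwise.

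The next lemma is the key step. Its weights are the same for all trees.

**LEMMA 2:**

There are weights $\mu(\tau)>0$ such that for every history $h$ with $|h|\le n$ and every tree $T$,

$$EV(h)=\sum_{\tau\text{ fits }h}\mu(\tau)\,s_\tau(\text{cells of }h),\qquad EV(T)=\sum_\tau \mu(\tau)\,s_\tau(D(T,\tau)).\tag{3}$$

**PROOF:**

For a nonempty word $u$, let $L_i(u)$ be the product of the indices $\lambda_i$ of its nonempty proper prefixes, and put $\mu_i(u):=w_i(u)/L_i(u)>0$. Then

$$\mu_i(u0)+\mu_i(u1)=\frac{w_i(u0)+w_i(u1)}{L_i(u)\,\lambda_i(u)}=\mu_i(u).$$

Hence $w_i(u)=L_i(u)\sum_v\mu_i(v)$, where $v$ runs over the words of length $n$ that begin with $u$. With $L_i(\varnothing):=0$ this also holds for the empty word.

Now take $u=h^i$, multiply over $i$, and set $\mu(\tau):=\prod_i\mu_i(\tau_i)$. Since $\prod_iL_i(h^i)$ is the score of the cells of $h$, this gives the first identity. Summing over the paths of $T$ gives the second.

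\*\*\*\*

The problem can now be solved one table at a time. Let $k(\tau)$ be the smaller of $n$ and the number of cells of $\tau$ with label above 1. A *best set* consists of $k(\tau)$ cells with the highest labels, ties being broken in any way. All its labels exceed 1, and it contains the first column because $n\ge r$.

**LEMMA 3:**

A locally optimal tree reads exactly a best set in every table. An arbitrary tree maximizes $EV$ if and only if, in every table, the cells it reads include a best set.

**PROOF:**

Labels never increase along a row, so the highest unread label is always found at the first unread cell of some row. By lemma 1(b), a locally optimal tree therefore reads in each round a cell with the highest unread label in the whole table. It goes on until it has read $n$ cells or no label above 1 remains. Thus it reads a best set.

A set of at most $n$ cells has positive score only if it contains the first column. Its score is then a product of at most $n-r$ finite labels, each at least 1. This product is maximal exactly when the set includes a best set. So a locally optimal tree maximizes every term of the second sum in (3). As the weights are positive, another tree attains the same value if and only if it too maximizes every term.

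\*\*\*\*

This already shows that hill-climbing maximizes $EV$. It remains to account for stopping and for ties. The equivalence of (i) and (iii) below is Schlag's theorem 4.

**THEOREM:**

For any tree $T$ the following are equivalent:

(i) $T$ is globally optimal.

(ii) In every table, $T$ reads exactly a best set.

(iii) There is a locally optimal tree $T'$ with $\mathrm{pro}(T)=\mathrm{pro}(T')$.

Taking $T'=T$ gives his corollary 4.

**COROLLARY:**

Every locally optimal tree is globally optimal.

**EXAMPLE:** Let $r=2$, $n=5$, and let both priors be uniform. Here is one table, with the labels in parentheses.

| | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| attribute 1 | **0 (∞)** | **0 (7/6)** | **0 (11/10)** | 1 (19/18) | 0 (1) |
| attribute 2 | **1 (∞)** | **0 (7/6)** | 0 (1) | 1 (1) | 1 (1) |

The bold cells form the only best set. Every globally optimal tree reads these five cells in some order.

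**PROOF of the theorem:**

*(i) implies (ii).* By lemma 3, $T$ reads at least a best set in every table. Any additional cell must have label 1. So suppose that $T$ specifies a contradicted attribute after some history $h$.

Some attribute $j$ is not contradicted in $h$. Otherwise all remaining labels would be 1, no continuation could raise the value by (3), and $T$ would be wasteful. Choose a table that fits $h$ and whose row $j$ is constant. All $n$ labels in that row exceed 1, so the best sets of this table have $n$ cells. But $T$ spends one of its $n$ rounds on a label 1, contrary to lemma 3.

*(ii) implies (i).* By lemma 3, $T$ maximizes $EV$. Suppose $T$ continues after $h$. In each table that fits $h$, the cells of $h$ form a proper subset of the best set $D(T,\tau)$, and so have a strictly lower score. By (3), the paths of $T$ through $h$ have total value above $EV(h)$. Hence $T$ is non-wasteful.

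*(ii) implies (iii).* We let $T$ break the ties of $T'$. Given a history $h$, replay $T$ from the start, answering its specifications of each attribute $i$ with the successive letters of $h^i$. Say that $T$ is *waiting for $j$* if the replay breaks off because $T$ specifies $j$ when $h^j$ is used up. Let $T'$ be the locally optimal tree that chooses, among the attributes with the largest index, the one $T$ is waiting for if possible, and the first one otherwise. This choice depends only on $h$.

Fix a table $\tau$. Both trees read $k(\tau)$ cells. Suppose $T'$ reads the cell $d$ after history $h$. The replay on $h$ follows the run of $T$ on $\tau$, and it must break off because $|h|<k(\tau)$. So $T$ is waiting for some $j$, and the cell $c$ that follows $h^j$ in row $j$ belongs to $D(T,\tau)$. By the choice of $T'$, either $d=c$ or $d$ has a strictly higher label than $c$. In both cases $d$ belongs to the best set $D(T,\tau)$.

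Thus $D(T',\tau)=D(T,\tau)$, and the two trees end with the same counts on every table. For either tree, the number of paths with given counts of total $m$ is the number of tables leading to those counts, divided by $2^{rn-m}$. So the profiles agree.

*(iii) implies (ii).* By (1), $EV(h)$ depends only on the counts of $h$, so $EV(T)=EV(T')$. By lemma 3, $D(T,\tau)$ includes a best set, and hence $|D(T,\tau)|\ge k(\tau)=|D(T',\tau)|$ for every $\tau$. But

$$\sum_\tau|D(T,\tau)|=\sum_{h\text{ path of }T}|h|\,2^{rn-|h|}$$

depends only on the profile. So equality holds for every $\tau$.

\*\*\*\*

## 6. DISCUSSION:

The model and the theorem are due to Schlag [1991], and so is the growth factor (2), which appears in his theorem 2' and corollary 2'. That calculation is the only step the two proofs share. Schlag goes on to describe how the set of locally optimal attributes changes from round to round (his property (P)), and then argues by induction over trees with fixed initial histories. When a tree begins with an attribute that is not locally optimal, he shows by a subtree replacement and a depth argument that a better attribute occurs on every path, and moves it to the front. A second argument of the same kind, which he only indicates, shows that all locally optimal trees have equal value. Here the identity (3) compares all trees at once, and condition (ii) explains why the order of the observations is irrelevant.

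The separate ingredients are familiar. Taking the largest of several decreasing marginal gains is classical marginal analysis (Fox [1966]). Drawing each arm's observations in advance is a standard device for bandit problems (see Lattimore and Szepesvári [2020]). Myopic play is known to be optimal when the rewards of each arm can only fall (Gittins [1979]; see Wang [2023] for a recent treatment). Closest in spirit is the proof of the Gittins index theorem by Weber [1992], which avoids interchange arguments by interleaving nonincreasing sequences.

Those bandit results concern sums of rewards, whereas the payoff here is a product evaluated after a fixed number of rounds. Bandits with a multiplicative structure, but without such a fixed horizon, are studied by Nash [1980] and by Denardo, Park and Rothblum [2007], whose "amplification" plays the role of our index. The normalization in lemma 2 is the one behind the sampling methods of Rosenbluth and Rosenbluth [1955] and Knuth [1975], which turn a sum over the leaves of a tree into an expected product of local growth factors. What this paper adds is to apply that normalization to each attribute separately, so that one set of weights serves all trees, and to obtain the reordering by a replay. The weights are not the probabilities with which nature produces the tables. Only their positivity matters.

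Finally, a note on the objective. Schlag motivates $EV$ by the wish to decide early, but his theorem 4 should not be read as a statement about the mean waiting time $E[1/P(X\in A(h))]$. Let $r=2$, $n=3$, $p_1(0)=1/10$, $p_2(0)=1/2$, let $Q$ be uniform, and suppose each attribute has shown one 0. With $p=p_i(0)$, specifying $i$ multiplies the value by $1+(1-p)^2/(1+p)$ and the mean waiting time by $1-p(1-p)^2/(1+p)$. The first criterion selects attribute 1 and the second selects attribute 2. The criterion in Schlag's proof, as in ours, is $EV$.

## REFERENCES to related papers:

Denardo Eric V., Park Haechurl, Rothblum Uriel G., "Risk-Sensitive and Risk-Neutral Multiarmed Bandits", Math. Oper. Res. 32, 374-394 (2007).

Fox Bennett, "Discrete Optimization via Marginal Analysis", Management Science 13, 210-216 (1966).

Gittins John C., "Bandit Processes and Dynamic Allocation Indices", J. Roy. Statist. Soc. B 41, 148-177 (1979).

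Knuth Donald E., "Estimating the Efficiency of Backtrack Programs", Math. Comp. 29, 121-136 (1975).

Lattimore Tor, Szepesvári Csaba, "Bandit Algorithms", Cambridge University Press (2020).

Nash Peter, "A Generalized Bandit Problem", J. Roy. Statist. Soc. B 42, 165-169 (1980).

Rosenbluth Marshall N., Rosenbluth Arianna W., "Monte Carlo Calculation of the Average Extension of Molecular Chains", J. Chem. Phys. 23, 356-359 (1955).

Schlag Karl, "Bounded Perception and Learning how to Decide", Discussion Paper No. 972, Center for Mathematical Studies in Economics and Management Science, Northwestern University (1991).

Wang Christopher, "The Gittins Index is Optimal for Dynamic Allocation with Conditionally Independent Filtrations", arXiv:2312.09350 (2023).

Weber Richard R., "On the Gittins Index for Multiarmed Bandits", Ann. Appl. Probab. 2, 1024-1033 (1992).
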